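# Runge–Kutta and Alternating Direction Methods for Monotone Evolution Equations with Worst-case Rates beyond $O(1/\sqrt n)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The alternating direction method of multipliers (ADMM) is a time-stepping scheme for the equation $\dot u+Au+Bu\ni0$. We study how accurately this equation can be solved on $[0,T]$ in a Hilbert space when $A$ is maximal monotone, $B$ is $1/L$-cocoercive and $u(0)\in\operatorname{dom}A$. No smoothness of the solution is assumed. Even for $B=0$, the best general rate known to us has been the $O(1/\sqrt n)$ rate of Crandall and Liggett. We prove that every algebraically stable Runge–Kutta method satisfying the usual solvability condition has the exact worst-case rate $n^{-p/(p+1)}$, where $p$ is the order of its stability function. The $O(1/n^2)$ rate obtained by Tian and Yuan for convex minimization reappears as the cost of splitting. The symmetric ADMM has error $O(n^{-2/3}+LT/n^2)$, and Gauss collocation solved by ADMM has error $O(1/n+LT/n^2)$, up to logarithmic factors, after $n$ evaluations of $B$ and of the two resolvents. The latter rate is optimal up to logarithmic factors among deterministic algorithms in high dimension, and it cannot be attained in that class without the resolvent of $B$.

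**Keywords.** Maximal monotone operator, Alternating direction method of multipliers, Runge–Kutta method, Convergence rate, Lower complexity bound

## 1 Introduction

Gradient flows, saddle-point dynamics and wave motion with friction are governed by monotone operators, which are often sums of two simpler ones. The Douglas–Rachford and Peaceman–Rachford schemes integrate such equations one operator at a time, and were extended to nonlinear operators in [16]. In optimization the first scheme gives the alternating direction method of multipliers (ADMM), which is usually judged by how fast it reaches a stationary point. Our subject is the whole trajectory.

We consider the model

$$\dot u(t)+Au(t)+Bu(t)\ni0,\qquad u(0)=u_0\in\operatorname{dom}A, \tag{1.1}$$

in a real Hilbert space $\mathcal H$. Here $A$ is maximal monotone and $B:\mathcal H\to\mathcal H$ satisfies, for some $L>0$,

$$\|Bx-By\|^2\le L\langle Bx-By,x-y\rangle,\qquad\forall\,x,y\in\mathcal H. \tag{1.2}$$

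Let $V$ bound the least norm of an element of $(A+B)u_0$. The solution is $V$-Lipschitz and need not be $C^1$. The constant approximation $u_0$ has error at most $TV$ on $[0,T]$, so $TV$ is the natural unit of error.

With $J_{tA}=(I+tA)^{-1}$, the ADMM with penalty parameters $1/t_k$ is

$$\begin{cases}x_k=J_{t_kA}(y_{k-1}-t_k\lambda_{k-1})\\ y_k=J_{t_kB}(x_k+t_k\lambda_{k-1})\\ \lambda_k=\lambda_{k-1}+(x_k-y_k)/t_k.\end{cases} \tag{1.3}$$

Note that $\lambda_k=By_k$. For $A=\partial f$ and $B=\nabla g$, the scheme minimizes $f+g$. In that setting Tian and Yuan [21], adapting a rule from [6], replace the penalty $\sigma$ by $\sigma/\sqrt{1+\sigma/L}$ every $\kappa$ iterations and prove an ergodic $O(1/n^2)$ rate. The elapsed time $t_1+\dots+t_n$ is then asymptotic to $n^2/(4\kappa L)$.

Their experiments suggest that this time governs the run. For example, the last row of [21, Table 3] reports 557, 730, 1144 and 1627 iterations at tolerance $10^{-4}$ for $\kappa=1,2,5,10$. After division by $\sqrt\kappa$ these become about 557, 516, 512 and 515. This leads to two questions. Is the $O(1/n^2)$ rate a property of trajectories, valid even without an objective function? And what accuracy can any method achieve for (1.1) with $n$ resolvent evaluations?

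The second question is already of interest for $B=0$, where (1.3) is the implicit Euler method. Crandall and Liggett [7] proved the error bound $O(TV/\sqrt n)$, which is sharp for that method. The bound improves to $O(TV/n)$ for subdifferentials [18, 20]. For linear monotone operators, an A-stable rational method of order $p$ has error $O(TVn^{-p/(p+1)})$; see [1, 15]. Higher-order nonlinear results, such as those in [11, Section IV.15] and [12], assume a smooth solution. For splitting schemes, orders for linear equations are given in [13], and continuous limits of the ADMM for convex minimization are derived in [9]. We know of no earlier method with a proved order above $1/2$ on the class of all maximal monotone operators.

In this paper we obtain the following results for (1.1)–(1.2).

1. Every algebraically stable Runge–Kutta method satisfying the solvability condition (RK2) below has worst-case error of exact order $TVn^{-p/(p+1)}$ after $n$ equal steps, where $p$ is the order of its stability function (Theorem 3.1). Thus the linear rate holds for all nonlinear problems. The midpoint rule has order $2/3$ with one resolvent of $A+B$ per step.
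2. The symmetric ADMM has error at most $CTV(n^{-2/3}+LT/n^2)$ (Theorem 4.1).
3. With at most $n$ evaluations of $J_{tA}$, $J_{tB}$ and $B$, and with $L$ known, Gauss collocation solved by ADMM has error at most
$$CTV\Big(\frac{\ln^3n}{n}+\frac{LT\ln^4n}{n^2}\Big) \tag{1.4}$$
(Theorem 4.2).
4. In dimension at least $20n$, every deterministic algorithm using $n$ such evaluations has worst-case error at least $cTV\min\{1,1/n+LT/n^2\}$ (Theorem 6.1). If it does not use $J_{tB}$, its worst-case error is at least $TV/30$ as long as $n\le LT/16$ (Theorem 6.2).

The main observation is that averaging the solution over a time scale $\eta$ produces a smooth curve whose *total* violation of monotonicity is $O(V^2\eta^2)$. This curve can replace the solution in a linear error analysis.

Several ingredients are known. Averaging points of a monotone graph is the transportation formula of [4], and the near-affinity of nonexpansive maps along orbits underlies nonlinear ergodic theory [3]. Balancing a smoothing error against a truncation error is standard in the linear theory. The stability inequalities come from [5, 8, 11], and a square-root rate for strongly monotone cocoercive operators is proved in [10]. The lower bounds use adaptive rotations [17] and a chain divided into even and odd links [22].

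Section 2 presents the schemes. Section 3 treats Runge–Kutta methods, and Section 4 the two splitting schemes. Section 5 returns to the method of [21]. Lower bounds and conclusions are in Section 6.

## 2 The Schemes

**Assumption:** $A$ is maximal monotone, $B$ satisfies (1.2), and $u_0\in\operatorname{dom}A$. The least-norm element $m_0$ of $Mu_0$, where $M:=A+B$, satisfies $\|m_0\|\le V$.

The operator $M$ is maximal monotone, and it is arbitrary because $B=0$ is allowed. By [2, Theorem 3.1], (1.1) has a unique Lipschitz solution on $[0,\infty)$, with $-\dot u(t)\in Mu(t)$ and $\|\dot u(t)\|\le V$ for almost every $t$. A *query* is one exact evaluation of $J_{tA}$, $J_{tB}$ or $B$, at any point and with any $t>0$.

A Runge–Kutta method with matrix $\Gamma=(\gamma_{ij})\in\mathbb R^{s\times s}$, weights $\omega_i$ and step $h$ maps $w$ to $\Phi(w)$, where

$$X_i=w-h\sum_j\gamma_{ij}\xi_j,\qquad \xi_i\in MX_i,\qquad \Phi(w)=w-h\sum_j\omega_j\xi_j. \tag{2.1}$$

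We impose algebraic stability [5] and the solvability condition of [8]:

- **(RK1)** $\omega_i>0$, $\sum_i\omega_i=1$, and the matrix $(\omega_i\gamma_{ij}+\omega_j\gamma_{ji}-\omega_i\omega_j)$ is positive semidefinite.
- **(RK2)** $\Delta\Gamma+\Gamma^T\Delta$ is positive definite for some positive diagonal matrix $\Delta$.

By (RK2), $\Gamma^{-1}$ exists and is strongly monotone in the inner product weighted by $\Delta$. Hence (2.1) has a unique solution. The stability function is $R(z)=1+z\omega^T(I-z\Gamma)^{-1}\mathbf 1$, and its order $p\ge1$ is defined by

$$R(z)e^{-z}=1+r_0z^{p+1}+O(z^{p+2}),\qquad r_0\ne0. \tag{2.2}$$

**Remark 2.1.** Both conditions hold for the Gauss methods ($p=2s$) and the Radau IIA methods ($p=2s-1$); see [11, Sections IV.12 and IV.14]. They also hold for the two-stage diagonally implicit method of order $3$ with diagonal entries $(3+\sqrt3)/6$, which needs two resolvents of $M$ per step.

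Our first splitting scheme is the classical Peaceman–Rachford method.

**Algorithm 1: Symmetric ADMM.** Set $h=T/n$, $\tau=h/2$, $y_0=u_0$ and $\lambda_0=Bu_0$. For $k=1,\dots,n$, compute

$$\begin{cases}x_k=J_{\tau A}(y_{k-1}-\tau\lambda_{k-1}),&\lambda_{k-1/2}=\lambda_{k-1}+(x_k-y_{k-1})/\tau,\\ y_k=J_{\tau B}(x_k+\tau\lambda_{k-1/2}),&\lambda_k=\lambda_{k-1/2}+(x_k-y_k)/\tau.\end{cases} \tag{2.3}$$

For the second scheme, let $c_i$ and $\omega_i$ be the nodes and weights of the $s$-point Gauss rule on $[0,1]$. Let $\mathcal P$ be the space of $\mathcal H$-valued polynomials of degree less than $s$. We identify $G\in\mathcal P$ with its values $G_i=G(c_i)$ and use the inner product

$$\langle G,\tilde G\rangle_*=\int_0^1(1-c)\langle G,\tilde G\rangle\,dc=\sum_i\omega_i(1-c_i)\langle G_i,\tilde G_i\rangle.$$

For $w\in\mathcal H$, define operators on $\mathcal P$ by

$$KG=(cG)',\qquad (A_wG)_i=A(w+hc_iG_i),\qquad (B_wG)_i=B(w+hc_iG_i),$$

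and put $S_1=K-\frac14I$ and $S_2=B_w+\frac14I$. Writing the collocation polynomial as $w+hcG^*(c)$, we see that one Gauss step is

$$\Phi(w)=w+hG^*(1),\qquad 0\in A_wG^*+S_1G^*+S_2G^*. \tag{2.4}$$

**Algorithm 2: Gauss–ADMM.** Choose $N\ge2$ and set $\tilde w_0=u_0$,

$$h=T/N,\quad s=\lceil\log_2N\rceil,\quad\sigma=\sqrt{s^2+Lh},\quad n_{\rm in}=\lceil10\sigma\ln(240\sigma^7N^2)\rceil.$$

For $k=0,\dots,N-1$, put $w=\tilde w_k$, $Y^l=0$ and $\Lambda^l=S_l0$ for $l=1,2$. Repeat $n_{\rm in}$ times:

$$\begin{cases}\text{find }G\text{ with }0\in A_wG+\sum_{l=1}^2\big(\Lambda^l+\sigma(G-Y^l)\big)\\ Y^l\leftarrow J_{S_l/\sigma}(G+\Lambda^l/\sigma),\quad l=1,2\\ \Lambda^l\leftarrow\Lambda^l+\sigma(G-Y^l),\quad l=1,2.\end{cases} \tag{2.5}$$

Then set $\tilde w_{k+1}=w+hY^1(1)$.

**Remark 2.2.** The $G$-subproblem separates into $s$ resolvents of $A$, and the $Y^2$-subproblem into $s$ resolvents of $B$. The $Y^1$-subproblem involves only a fixed $s\times s$ matrix. Algorithm 2 therefore makes $N(2sn_{\rm in}+1)$ queries.

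## 3 Convergence of Runge–Kutta Methods

Put $m(t)=-\dot u(t)$ for $t>0$, and set $u(t)=u_0$ and $m(t)=m_0$ for $t<0$. Then $m(t)\in Mu(t)$ almost everywhere on $\mathbb R$, so

$$D(t,t'):=\langle u(t)-u(t'),m(t)-m(t')\rangle\ge0.$$

The obvious pointwise bound on $D(t+r,t)$ is linear in $r$. We begin by showing that its integral is quadratic.

**Lemma 3.1.** *For every $r\in\mathbb R$, we have $\int_{\mathbb R}D(t+r,t)\,dt\le V^2r^2/2$.*

*Proof.* By symmetry, assume $r>0$. The integrand vanishes for $t<-r$. For $t>0$ it equals $-\frac12\frac d{dt}\|u(t+r)-u(t)\|^2$, so this range contributes at most $\frac12\|u(r)-u_0\|^2$. The remaining range contributes

$$\int_0^r\langle u(t)-u_0,-\dot u(t)-m_0\rangle\,dt\le-\tfrac12\|u(r)-u_0\|^2+\tfrac12V^2r^2.$$

Adding the contributions proves the assertion. □

For a probability density $\chi$ with finite second moment, write $u^\chi(t)=\int u(t+\theta)\chi(\theta)\,d\theta$, and similarly for other functions. Define

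$$\varepsilon_\chi(t)=\frac12\iint D(t+\theta,t+\theta')\chi(\theta)\chi(\theta')\,d\theta\,d\theta',\qquad\varphi_\chi(t)=m_0\int_{-\infty}^{-t}\chi(\theta)\,d\theta.$$

**Lemma 3.2.** *We have $\dot u^\chi+m^\chi=\varphi_\chi$ and $\int_{\mathbb R}\varepsilon_\chi\le\frac12V^2\operatorname{Var}(\chi)$. Moreover, for every $t$,*

$$\langle x-u^\chi(t),\xi-m^\chi(t)\rangle\ge-\varepsilon_\chi(t)\qquad\text{whenever }\xi\in Mx. \tag{3.1}$$

*Proof.* The first identity holds because $\dot u+m$ equals $m_0$ at negative times and $0$ at positive times. The integral bound follows from Tonelli's theorem and Lemma 3.1. Expanding the double integral gives

$$\varepsilon_\chi(t)=\int\langle u(t+\theta)-u^\chi(t),m(t+\theta)-m^\chi(t)\rangle\chi(\theta)\,d\theta.$$

Therefore

$$\langle x-u^\chi(t),\xi-m^\chi(t)\rangle+\varepsilon_\chi(t)=\int\langle x-u(t+\theta),\xi-m(t+\theta)\rangle\chi(\theta)\,d\theta\ge0.\qquad\square$$

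For a width $\eta>0$, we use the density

$$\rho(\theta)=\frac2{\pi\eta}\Big(1+\frac{\theta^2}{\eta^2}\Big)^{-2},$$

which has mean zero and variance $\eta^2$. The function $(1+x^2)^{-2}$ is a product of four factors $(x\pm\mathrm i)^{-1}$. Its $j$th derivative is thus a sum of $4\cdot5\cdots(j+3)\le4^jj!$ terms, each of modulus at most $(1+x^2)^{-2}$. Hence

$$|\rho^{(j)}|\le j!\,(4/\eta)^j\rho. \tag{3.2}$$

Abbreviate $v=u^\rho$, $\varepsilon=\varepsilon_\rho$ and $\varphi=\varphi_\rho$. The function $\|\varphi\|$ is nonincreasing, bounded by $V$, and has integral at most $V\eta$ over $(0,\infty)$. Together with $\|\dot u\|\le V$, this gives

$$\|v-u\|\le V\eta,\qquad\|v^{(j+1)}\|\le Vj!\,(4/\eta)^j,\qquad h\sum_{k\ge0}\|\varphi(kh)\|\le V(h+\eta). \tag{3.3}$$

Two elementary facts will be used repeatedly. First, averaging over shifts shows that some $t_*\in[0,h]$ satisfies

$$h\sum_{k\ge0}\varepsilon(t_*+kh)\le V^2\eta^2/2. \tag{3.4}$$

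The same is true with $\varepsilon$ replaced by any convex combination of its translates. Second, for nonnegative numbers,

$$z_k\le\sqrt{z_{k-1}^2+q_k}+p_k\ \ (1\le k\le n)\quad\Longrightarrow\quad z_n\le z_0+\sum_kp_k+\Big(\sum_kq_k\Big)^{1/2}. \tag{3.5}$$

This follows by induction from the triangle inequality in $\mathbb R^2$.

We next express (RK1) and (RK2) as inequalities. Given $e,F_j\in\mathcal H$, put $E_i=e+\sum_j\gamma_{ij}F_j$ and $e^+=e+\sum_j\omega_jF_j$. Expanding the square and using (RK1) gives

$$\|e^+\|^2\le\|e\|^2+2\sum_i\omega_i\langle E_i,F_i\rangle. \tag{3.6}$$

In particular, $\Phi$ is nonexpansive. By (RK2) and Young's inequality,

$$2\sum_i\Delta_{ii}\langle E_i,F_i\rangle\ge c\sum_i\|F_i\|^2-C\|e\|^2$$

for some $c,C>0$. Scale $\Delta$ so that $C\le1/2$ and $d_i:=\Delta_{ii}/\omega_i\in(0,1]$. Then there is a constant $C_0$, depending only on the method, such that

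$$\sum_i\omega_i\|E_i\|^2\le C_0^2\Big(\|e\|^2+2\sum_i\omega_id_i\langle E_i,F_i\rangle\Big). \tag{3.7}$$

**Lemma 3.3.** *Let (3.6) and (3.7) hold with $d_i\in(0,1]$. Suppose that*

$$Y_i=\hat w-h\sum_j\gamma_{ij}\zeta_j,\qquad\hat w^+=\hat w-h\sum_j\omega_j\zeta_j,$$

*and that $\varepsilon_i,\delta\ge0$ satisfy $\langle x-Y_i,\xi-\zeta_i\rangle\ge-\varepsilon_i-\delta\|x-Y_i\|$ whenever $\xi\in Mx$. Then, for every $w$,*

$$\|\Phi(w)-\hat w^+\|\le\Big(\|w-\hat w\|^2+2h\sum_i\omega_i\varepsilon_i\Big)^{1/2}+2C_0h\delta.$$

*Proof.* Take $e=w-\hat w$ and $F_i=-h(\xi_i-\zeta_i)$, with $\xi_i$ from (2.1). Then $E_i=X_i-Y_i$ and $\langle E_i,F_i\rangle\le h\varepsilon_i+h\delta\|E_i\|$. Define nonnegative numbers by

$$\Sigma^2=\sum_i\omega_i\|E_i\|^2,\qquad Z_0^2=\|e\|^2+2h\sum_i\omega_i\varepsilon_i,\qquad Z^2=Z_0^2+2h\delta\Sigma.$$

Inequalities (3.6) and (3.7) give $\|e^+\|\le Z$ and $\Sigma\le C_0Z$. Thus $Z^2\le Z_0^2+2C_0h\delta Z$, which implies $Z\le Z_0+2C_0h\delta$. □

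We can now transfer the linear rate to arbitrary monotone operators.

**Theorem 3.1** (Exact worst-case order)**.** *Let a Runge–Kutta method satisfy (RK1), (RK2) and (2.2). Put $h=T/n$ and $w_k=\Phi^k(u_0)$. For every maximal monotone $M$ and every $u_0$ as in the Assumption,*

$$\max_{0\le k\le n}\|w_k-u(kh)\|\le CTVn^{-p/(p+1)}.$$

*For every sufficiently large $n$, there is a linear problem in $\mathbb R^2$ for which the error at time $T$ is at least $cTVn^{-p/(p+1)}$. The constants $c,C>0$ depend only on the method.*

*Proof.* Define polynomials of degree at most $s$ by

$$Q(z)=\det(I-z\Gamma),\qquad P_i(z)=Q(z)\big[(I-z\Gamma)^{-1}\mathbf 1\big]_i,\qquad P(z)=Q(z)R(z).$$

All have constant term $1$, and

$$P_i=Q+z\sum_j\gamma_{ij}P_j,\qquad P=Q+z\sum_j\omega_jP_j.$$

With $\partial=d/dt$, the functions

$$\hat w=Q(h\partial)v,\qquad Y_i=P_i(h\partial)v,\qquad\zeta_i=-\dot Y_i,\qquad\hat w^+=P(h\partial)v$$

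therefore satisfy the linear relations of Lemma 3.3 at every time.

The stages $Y_i$ are themselves averages of the solution. Indeed, $Y_i=u^{\chi_i}$, where $\chi_i=P_i(-h\,d/d\theta)\rho$ has integral $1$. By (3.2), there is $c_1\in(0,1]$, depending only on the method, such that $h/\eta\le c_1$ implies

$$0\le\chi_i\le2\rho.$$

Take $\eta=c_1^{-1}Tn^{-p/(p+1)}$, so that $h/\eta=c_1n^{-1/(p+1)}\le c_1$. Lemma 3.2 applies to $\chi_i$ and gives $\zeta_i=m^{\chi_i}-\varphi_{\chi_i}$. We have $\|\varphi_{\chi_i}\|\le2\|\varphi\|$, and $\varepsilon_{\chi_i}\le4\varepsilon$ because $D\ge0$. Thus Lemma 3.3 applies at time $t$ with $\varepsilon_i=4\varepsilon(t)$ and $\delta=2\|\varphi(t)\|$.

It remains to estimate

$$\hat w(t+h)-\hat w^+(t)=Q(h\partial)v(t+h)-P(h\partial)v(t).$$

Since $Q(z)e^z-P(z)=O(z^{p+1})$, this expression vanishes when $v$ is replaced by a polynomial of degree at most $p$. We may therefore replace $v$ by the remainder $\tilde v$ of its Taylor polynomial of degree $p$ at $t$. By (3.3) and $h\le\eta$,

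$$h^j\|\tilde v^{(j)}\|\le CVh(h/\eta)^p\quad\text{on }[t,t+h],\qquad0\le j\le s.$$

Hence $\|\hat w(t+h)-\hat w^+(t)\|\le CVh(h/\eta)^p$.

Choose $t_*$ as in (3.4) and set $z_k=\|w_k-\hat w(t_*+kh)\|$. We have shown that

$$z_{k+1}\le\big(z_k^2+8h\varepsilon(t_*+kh)\big)^{1/2}+4C_0h\|\varphi(kh)\|+CVh(h/\eta)^p.$$

Also, $\|\hat w(t_*+kh)-u(kh)\|\le CV\eta$ by (3.3). Now (3.3)–(3.5) give

$$\|w_k-u(kh)\|\le CV\big(\eta+T(h/\eta)^p\big)\le CTVn^{-p/(p+1)}.$$

For the lower estimate, identify $\mathbb R^2$ with $\mathbb C$ and take $Mu=-\mathrm i\nu u$ and $u_0=V/\nu$. Choose $h\nu=\vartheta n^{-1/(p+1)}$, where $\vartheta=|r_0|^{-1/(p+1)}$. By (2.2),

$$\big(R(\mathrm ih\nu)e^{-\mathrm ih\nu}\big)^n\longrightarrow\exp\big(r_0(\mathrm i\vartheta)^{p+1}\big)\ne1.$$

The error is thus asymptotic to a positive multiple of $V/\nu=TVn^{-p/(p+1)}/\vartheta$. □

To reach first order we let $s$ grow, which requires constants independent of $s$.

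**Theorem 3.2.** *For the $s$-stage Gauss method, every $h>0$ and every $k\ge0$,*

$$\|\Phi^k(u_0)-u(kh)\|\le Vh\,(44+3k2^{-s}).$$

*Proof.* We first verify (3.7) with $C_0=1$ and $d_i=1-c_i$. Let $E$ be the polynomial of degree at most $s$ with $E(0)=e$ and $E'(c_i)=F_i$. Then $E(c_i)=E_i$. For a real polynomial of degree at most $2s$, the integral minus the Gauss sum has the sign of the coefficient of $c^{2s}$. That coefficient is nonnegative for $\|E\|^2$ and nonpositive for $(1-c)\langle E,E'\rangle$. Hence

$$\begin{aligned}\sum_i\omega_i\|E_i\|^2\le\int_0^1\|E\|^2\,dc&=\|e\|^2+2\int_0^1(1-c)\langle E,E'\rangle\,dc\\&\le\|e\|^2+2\sum_i\omega_i(1-c_i)\langle E_i,F_i\rangle.\end{aligned}$$

Take $\eta=8h$, and choose $t_*$ so that (3.4) holds for $\sum_i\omega_i\varepsilon(\cdot+c_ih)$. For $t=t_*+jh$, let $q$ be the polynomial of degree at most $s$ that interpolates $v$ at $t,t+c_1h,\dots,t+c_sh$. By (3.3) and the Hermite–Genocchi formula, divided differences of $v$ of order $s+1$ have norm at most $V(2h)^{-s}$. The interpolation remainder formula gives

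$$\|(\dot q-\dot v)(t+c_ih)\|\le V2^{-s},\qquad\|(q-v)(t+h)\|\le Vh2^{-s}.$$

By Lemma 3.2, we can apply Lemma 3.3 with

$$\hat w=v(t),\quad Y_i=v(t+c_ih),\quad\zeta_i=-\dot q(t+c_ih),\quad\hat w^+=q(t+h),$$

and with $\varepsilon_i=\varepsilon(t+c_ih)$ and $\delta=V2^{-s}+\|\varphi(jh)\|$. Since $\|v(t_*+jh)-u(jh)\|\le9Vh$ for all $j\ge0$, (3.3)–(3.5) yield

$$\|\Phi^k(u_0)-v(t_*+kh)\|\le9Vh+8Vh+18Vh+3kVh2^{-s}.$$

Passing from $v(t_*+kh)$ to $u(kh)$ adds at most $9Vh$. □

## 4 Worst-case Convergence Rates of the Splitting Schemes

In this section $C$ denotes absolute constants.

### 4.1 The Symmetric ADMM

Put $b(t)=Bu(t)$, $a(t)=m(t)-b(t)$, $\alpha=a^\rho$ and $\beta=b^\rho$. Then $\alpha=\varphi-\dot v-\beta$. The function $D$ is the sum of two nonnegative terms, one for each operator. The proof of (3.1), with Jensen's inequality in the case of $B$, therefore gives at every time

$$\langle x-v,\xi-\alpha\rangle\ge-\varepsilon\ \ (\xi\in Ax),\qquad\langle y-v,By-\beta\rangle\ge\tfrac1L\|By-\beta\|^2-\varepsilon. \tag{4.1}$$

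By (1.2) and Lemma 3.1, $\int\|b(t+r)-b(t)\|^2dt\le LV^2r^2/2$. Since $b$ is Lipschitz, Fatou's lemma gives $\|\dot b\|_{L^2(\mathbb R)}\le V\sqrt L$. Consequently,

$$\|\dot\beta\|_{L^2}\le V\sqrt L,\qquad\|\ddot\beta\|_{L^2}\le\frac{4V\sqrt L}\eta,\qquad\|\beta(t)-b(0)\|\le V\sqrt{L(|t|+\eta)}. \tag{4.2}$$

**Theorem 4.1.** *Under the Assumption, Algorithm 1 satisfies*

$$\max_{0\le k\le n}\|y_k-u(kh)\|\le CTV\Big(\frac1{n^{2/3}}+\frac{LT}{n^2}\Big).$$

*The exponent $2/3$ cannot be increased, even for $B=0$.*

*Proof.* Take $\eta=Tn^{-2/3}$, so that $h\le\eta$ and $h^2T=\eta^3$. We must bound the error by $C\mu$, where $\mu=V(\eta+Lh^2)$.

Choose $t_*\in[0,\tau]$ so that (3.4) holds with $\tau$ in place of $h$. Put $r=\tau^2(\frac12\ddot v+\dot\beta)$. An integer or half-integer subscript $k$ on a function of time means evaluation at $t_*+kh$. Let $\xi_k=-\lambda_{k-1/2}\in Ax_k$, $e_k=y_k-v_k$ and $d_k=By_k-\beta_k$, and define

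$$Z_k^\pm=e_k+r_k\pm\tau d_k,\qquad U_k^\pm=x_k-v_{k-1/2}\pm\tau(\xi_k-\alpha_{k-1/2}).$$

By (4.1) and Young's inequality,

$$\|U_k^-\|^2\le\|U_k^+\|^2+4\tau\varepsilon_{k-1/2},\qquad\|Z_k^-\|^2\le\|Z_k^+\|^2+4\tau\varepsilon_k+\tau L\|r_k\|^2. \tag{4.3}$$

The scheme (2.3) says that $x_k+\tau\xi_k=y_{k-1}-\tau By_{k-1}$ and $x_k-\tau\xi_k=y_k+\tau By_k$. Hence

$$\begin{aligned}U_k^+-Z_{k-1}^-&=v_{k-1}-v_{k-1/2}+\tau\dot v_{k-1/2}+\tau(\beta_{k-1/2}-\beta_{k-1})-r_{k-1}-\tau\varphi_{k-1/2},\\U_k^--Z_k^+&=v_k-v_{k-1/2}-\tau\dot v_{k-1/2}+\tau(\beta_k-\beta_{k-1/2})-r_k+\tau\varphi_{k-1/2}.\end{aligned}$$

The second-order terms cancel by the choice of $r$. By Taylor's formula, each difference has norm at most

$$p_k:=\tau\|\varphi_{k-1/2}\|+\tau^2\int_{t_*+(k-1)h}^{t_*+kh}\big(\|v^{(3)}\|+\|\ddot\beta\|\big)\,dt.$$

From (3.3) and (4.2),

$$\sum_{k=1}^np_k\le CV\Big(\eta+\frac{h^2T}{\eta^2}+\frac{h^2\sqrt{LT}}\eta\Big)=CV\big(2\eta+\sqrt{\eta Lh^2}\big)\le C\mu.$$

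Next, $h\sum_k\|\dot\beta_k\|^2\le2\|\dot\beta\|_{L^2}^2+2h^2\|\ddot\beta\|_{L^2}^2\le CLV^2$. It follows that

$$\|r_k\|\le CV\big(h^2/\eta+h^{3/2}\sqrt L\big)\le C\mu,\qquad\tau L\sum_{k=1}^n\|r_k\|^2\le CV^2(Lh^2\eta+L^2h^4)\le C\mu^2.$$

Finally, $\|e_0\|\le2V\eta$ and $\tau\|d_0\|\le hV\sqrt{2L\eta}$, so $\|Z_0^-\|\le C\mu$.

Apply (3.5) and (4.3) to the norms of $Z_0^-,U_1^+,U_1^-,Z_1^+,Z_1^-,\dots$. We obtain $\|Z_k^\pm\|\le C\mu$ for $1\le k\le n$. Since $e_k=\frac12(Z_k^++Z_k^-)-r_k$ and $\|v_k-u(kh)\|\le2V\eta$, the bound follows.

For $B=0$, Algorithm 1 is the midpoint rule, and Theorem 3.1 with $p=2$ gives sharpness. □

### 4.2 The Gauss–ADMM

We need the standard energy inequality for the ADMM, in a form that compares two arbitrary steps.

**Lemma 4.1.** *Apply one step of (1.3), with the same $t$, to two arbitrary pairs $(y,\lambda)$. Denote the differences before the step by $\delta y,\delta\lambda$, and those after it by $\delta y^+,\delta\lambda^+$. Then*

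$$\|\delta y^++t\,\delta\lambda^+\|^2\le\|\delta y\|^2+t^2\|\delta\lambda\|^2.$$

*Proof.* Put $e=\delta y$, $q=t\,\delta\lambda$ and $z=\delta y^++t\,\delta\lambda^+$. The two $x$-iterates differ by $z-q$, and the corresponding elements of $Ax$ differ by $(e-z)/t$. By monotonicity,

$$\|e\|^2+\|q\|^2-\|z\|^2=\|e+q-z\|^2+2\langle z-q,e-z\rangle\ge0.\qquad\square$$

**Lemma 4.2.** *Each outer step of Algorithm 2 satisfies*

$$\|\tilde w_{k+1}-\Phi(\tilde w_k)\|\le N^{-2}\big(\|\tilde w_k-u_0\|+hV\big).$$

*Proof.* Write $w=\tilde w_k$, and let $\|\cdot\|_2$ be the norm of $L^2(0,1)$. Expansion in Legendre polynomials gives, for $G\in\mathcal P$,

$$\int_0^1c(1-c)\|G'\|^2\,dc\le s(s-1)\|G\|_2^2,\qquad\|G(1)\|\le s\|G\|_2.$$

Integration by parts then gives

$$\langle KG,G\rangle_*=\tfrac12\|G\|_2^2,\qquad\|KG\|_*^2=\int_0^1\big(c\|G\|^2+c^2(1-c)\|G'\|^2\big)\,dc\le s^2\|G\|_2^2. \tag{4.4}$$

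By the Cauchy–Schwarz inequality, $\|G\|_*\le\|G\|_2\le2s\|G\|_*$. Applying this to a Lagrange basis polynomial shows that $1-c_i\ge1/(4s^2)$. The nodes are symmetric about $1/2$, so altogether

$$c_i\ge\frac1{4s^2},\qquad\|KG\|_*\le2s^2\|G\|_*,\qquad\|G(1)\|\le2s^2\|G\|_*. \tag{4.5}$$

Both $S_1$ and $S_2$ are $\frac14$-strongly monotone and $1/(4\sigma^2)$-cocoercive. For $S_1$, (4.4) gives

$$\langle S_1G,G\rangle_*\ge\tfrac14\|G\|_2^2,\qquad\|S_1G\|_*^2\le\|KG\|_*^2\le4s^2\langle S_1G,G\rangle_*.$$

For $S_2$, the operator $B_w$ satisfies (1.2) with constant $Lh$. Hence $S_2$ satisfies it with constant $Lh+\frac12\le4\sigma^2$.

The iteration (2.5) is (1.3) on $\mathcal P^2$ with $t=1/\sigma$. Its two operators are $(S_1,S_2)$ and the monotone operator $(G,G)\mapsto\{(a^1,a^2):a^1+a^2\in A_wG\}$. The point $Y^l=G^*$, $\Lambda^l=S_lG^*$ is fixed. Put

$$W=\sum_{l=1}^2\big(\|Y^l-G^*\|_*^2+\sigma^{-2}\|\Lambda^l-S_lG^*\|_*^2\big).$$

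Since $\Lambda^l=S_lY^l$, averaging the strong monotonicity and cocoercivity inequalities gives

$$\frac2\sigma\sum_l\langle Y^l-G^*,\Lambda^l-S_lG^*\rangle_*\ge\frac W{4\sigma}.$$

By Lemma 4.1, every inner iteration divides $W$ by at least $1+1/(4\sigma)\ge e^{1/(5\sigma)}$. Initially $\sqrt W\le6\sigma\|G^*\|_*$, because each $S_l$ is $4\sigma^2$-Lipschitz.

To bound $G^*$, define $G^0_i=(u_0-w)/(hc_i)$. The constant polynomial $m_0$ belongs to $(A_w+B_w)G^0$. As $K$ is $\frac12$-strongly monotone, $\|G^*-G^0\|_*\le2\|KG^0+m_0\|_*$. Thus (4.5) yields

$$\|G^*\|_*\le5s^2\|G^0\|_*+2V\le20s^4\big(\|w-u_0\|/h+V\big).$$

At the end of the inner loop, therefore,

$$h\|Y^1(1)-G^*(1)\|\le240s^6\sigma e^{-n_{\rm in}/(10\sigma)}\big(\|w-u_0\|+hV\big).$$

The assertion follows from $s\le\sigma$ and the choice of $n_{\rm in}$. □

**Theorem 4.2** (Nearly optimal rate)**.** *Under the Assumption, Algorithm 2 satisfies*

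$$\max_{0\le k\le N}\|\tilde w_k-u(kh)\|\le\frac{145\,TV}N$$

*and makes at most $C\big(N\ln N+\sqrt{LTN}\big)\ln N\,\ln(N+LT)$ queries. Consequently, for every $n\ge3$, at most $n$ queries suffice to approximate $u$ uniformly on $[0,T]$ with the error (1.4).*

*Proof.* Let $w_k=\Phi^k(u_0)$. Since $2^s\ge N$, Theorem 3.2 gives $\|w_k-u(kh)\|\le47Vh$ for $k\le N$. In particular, $\|w_k-u_0\|+hV\le49TV$. Put $z_k=\|\tilde w_k-w_k\|$. Lemma 4.2 and the nonexpansiveness of $\Phi$ give

$$z_{k+1}\le(1+N^{-2})z_k+49TVN^{-2}.$$

Hence $z_k\le49TV(e^{1/N}-1)\le98TV/N$, which proves the error bound. The number of queries follows from Remark 2.2 and $N\sigma\le Ns+\sqrt{LTN}$.

For the last assertion, let $\delta$ be the bracket in (1.4), and take $N=\lfloor c/\delta\rfloor$ with a small absolute constant $c$. If $N<2$, the approximation $u_0$ suffices. Otherwise

$$N\le cn/\ln^3n,\qquad LTN\le cn^2/\ln^4n,\qquad N+LT\le n^2.$$

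The number of queries is then at most $C(c+\sqrt c)n\le n$, and $1/N\le2\delta/c$. Piecewise constant interpolation adds at most $TV/N$ to the error. □

## 5 Connection with the ADMM with Decreasing Penalty Parameters

We now show that the term $LT/n^2$ is also the splitting error of the method in [21]. In terms of step sizes, their rule satisfies

$$t_k^2\le t_{k+1}^2\le t_k^2+t_k/L \tag{5.1}$$

for every frequency $\kappa$ and every initial penalty. The next proof adapts the energy argument of [21, Theorem 3.1], with the saddle point replaced by the moving iterates of the proximal point method.

**Theorem 5.1.** *Let the Assumption and (5.1) hold. Generate $y_k$ by (1.3) from $y_0=u_0$ and $\lambda_0=Bu_0$. Let $w_0=u_0$ and $w_k=J_{t_kM}w_{k-1}$. Then*

$$\|y_n-w_n\|\le Vt_n(1+Lt_n),\qquad n\ge1.$$

*Proof.* Put $e_k=y_k-w_k$, $d_k=By_k-Bw_k$ and $\delta_k=Bw_k-Bw_{k-1}$. One step of (1.3) maps $(w_{k-1},Bw_k)$ to $(w_k,Bw_k)$. Lemma 4.1 and (1.2) thus give

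$$W_k:=\|e_k\|^2+(t_k^2+2t_k/L)\|d_k\|^2\le\|e_{k-1}\|^2+t_k^2\|d_{k-1}-\delta_k\|^2.$$

For $k\ge2$, use (5.1) and

$$\|d_{k-1}-\delta_k\|^2\le\frac{2+Lt_{k-1}}{1+Lt_{k-1}}\|d_{k-1}\|^2+(2+Lt_{k-1})\|\delta_k\|^2.$$

This yields $W_k\le W_{k-1}+t_k^2(2+Lt_k)\|\delta_k\|^2$. The same holds for $k=1$ with $W_0=0$.

Put $m_k=(w_{k-1}-w_k)/t_k\in Mw_k$ for $k\ge1$. By (1.2) and the monotonicity of $A$,

$$\|\delta_k\|^2\le Lt_k\langle m_{k-1}-m_k,m_k\rangle\le\tfrac12Lt_k\big(\|m_{k-1}\|^2-\|m_k\|^2\big).$$

Summation gives $W_n\le\frac12Lt_n^3(2+Lt_n)V^2\le t_n^2(1+Lt_n)^2V^2$. □

**Remark 5.1.** With $T_n=t_1+\dots+t_n$, Kobayashi's inequality [14, 19] states that $\|w_n-u(T_n)\|\le V(\sum_{k\le n}t_k^2)^{1/2}$. For equal steps, the ADMM therefore has error at most $TV(2/\sqrt n+LT/n^2)$. The rule of [21] has $t_n\sim2T_n/n$, so it gives a bound of the same order, with $T=T_n$, as $n\to\infty$. Algorithms 1 and 2 improve the first term and retain the second, up to logarithmic factors in the case of Algorithm 2.

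## 6 Lower Bounds

### 6.1 Setup

A deterministic algorithm in $\mathbb R^d$ knows $T$, $L$, $V$ and $u_0=0$. It makes at most $n$ adaptive queries and returns a point $\hat u$. Its other computations are unrestricted. By rescaling time and space we may assume $T=V=1$, with $L$ replaced by $LT$.

We use the following form of the rotation argument. Consider a problem in $\mathbb R^q$ and a family of *admissible* sets of coordinates, with an initial member $\mathcal I_0$. Suppose that whenever a query point is supported in an admissible set, the answer is supported in an admissible superset with at most $r$ more elements.

**Lemma 6.1.** *If $d\ge q+n+1$, then for every deterministic algorithm there is a linear isometry $U:\mathbb R^q\to\mathbb R^d$ with the following property. On the problem $(UAU^T,UBU^T)$, the vector $U^T\hat u$ is supported in an admissible set obtained from $\mathcal I_0$ by adding at most $rn$ elements.*

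*Proof.* The rotated answers have the form $UBU^Tw$ or $w+U(J-I)U^Tw$, where $J$ is an original resolvent. Fix orthonormal columns of $U$ indexed by $\mathcal I_0$. Choose each further column only when its index enters the current admissible set, and take it to be a unit vector orthogonal to all earlier columns and all query points so far. Then $U^Tw$ is determined when $w$ is queried, and is supported in the current set. After the output, choose the remaining columns to be orthogonal to $\hat u$ as well. The dimension permits all these choices. □

The rotated problem satisfies the Assumption with the same constants and has solution $Uu(t)$. Its error is at least $\|U^T\hat u-u(1)\|$.

### 6.2 Algorithms Using Both Resolvents

**Theorem 6.1.** *There is an absolute constant $c>0$ with the following property. For all $T,L,V>0$, $n\ge1$, $d\ge20n$, and every deterministic algorithm with at most $n$ queries, some problem in $\mathbb R^d$ satisfying the Assumption has*

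$$\|\hat u-u(T)\|\ge cTV\min\Big\{1,\frac1n+\frac{LT}{n^2}\Big\}.$$

*The lower bound $cTV/n$ holds even among problems with $B=0$.*

*Proof.* We construct $k$ chains of length $\ell$. The flow activates them one after another, while a query can advance only two of them. Let $k,\ell$ be positive integers such that

$$8n\le k\ell\le16n,\qquad\text{and either }\ell=1\text{ or }16k\ell^2\le L. \tag{6.1}$$

*The problem.* Put $\delta=1/(4k)$ and $\mu=\delta^2/8$, and define $a>0$ by $\ell a^2=\mu\delta/4$. Let

$$\mathcal Z=\{z\in\mathbb R^\ell:a\ge z_1\ge\dots\ge z_\ell\ge0\}.$$

With $z_0=a$ and sums over $0\le i<\ell$, set

$$E(z)=\frac1a\sum_{i\text{ even}}(z_i-z_{i+1}),\qquad O(z)=\frac1a\sum_{i\text{ odd}}(z_i-z_{i+1}).$$

Both take values in $[0,1]$ on $\mathcal Z$. For $0\le j\le k$, define the affine function

$$\psi_j(x)=\tfrac12x^2-x-\tfrac12(x-j\delta)^2.$$

In the variables $(x,z^1,\dots,z^k)\in\mathbb R^{1+k\ell}$, let

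$$f=\max\Big\{\psi_0(x),\ \max_{1\le j\le k}\big(\psi_j(x)+\mu E(z^j)\big)\Big\}\quad\text{on }\mathbb R\times\mathcal Z^k,$$

with $f=+\infty$ elsewhere, and let

$$g=\frac L4\sum_{j=1}^k\sum_{i\text{ odd}}(z_i^j-z_{i+1}^j)^2.$$

Take $A=\partial f$ and $B=\nabla g$. Then $B$ is $L$ times an orthogonal projection, so (1.2) holds.

If $i<j<l$, then $\psi_j\ge\min\{\psi_i,\psi_l\}+\delta^2/2$. Thus at most two pieces of $f$ are active at any feasible point. If $|x-j\delta|\le\delta/4$, then $\psi_j$ exceeds every other $\psi_i$ by at least $\delta^2/4>\mu$, so only piece $j$ is active. In particular, only piece $0$ is active at the origin, and the Assumption holds with $V=1$.

*The flow.* We have $3/4\le\dot x\le1$. Before time $1$, each piece $j\ge1$ is therefore the only active one for a time at least $\delta/2$. Put $z^*=(a,\dots,a)$, and let $\theta_j\ge0$ be the weight of piece $j$ in the subgradient. For almost every time,

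$$\frac12\frac d{dt}\|z^j-z^*\|^2\le-\theta_j\mu E(z^j)-\frac L2\sum_{i\text{ odd}}(z_i^j-z_{i+1}^j)^2\le-\theta_j\mu E(z^j)^2-\mu O(z^j)^2.$$

For $\ell\ge2$, the last step uses the Cauchy–Schwarz inequality and $La^2/\ell\ge\mu$, which follows from (6.1). For $\ell=1$ we have $O=0$.

On $\mathcal Z$,

$$\|z-z^*\|^2\le\ell(a-z_\ell)^2\le2\ell a^2\big(E(z)^2+O(z)^2\big).$$

Hence $\|z^j-z^*\|^2$ never increases, and it decays at exponential rate at least $\mu/(\ell a^2)=4/\delta$ while $\theta_j=1$. Put $\varrho=a\sqrt{k\ell}$, so that $\varrho\ge1/(46k)$. We conclude that

$$\Big(\sum_j\|z^j(1)-z^*\|^2\Big)^{1/2}\le\varrho/e. \tag{6.2}$$

*The queries.* An admissible set consists of $x$ and the first $p_j$ coordinates of each chain, where each $p_j$ is even or equal to $\ell$. Initially all $p_j$ are zero. The maps $B$ and $J_{tB}$ preserve such supports.

Let $w$ have such a support, with blocks $w^j$. By the optimality conditions, the block $z^j$ of $J_{tA}w$ is the unique minimizer over $\mathcal Z$ of

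$$t\theta_j\mu E(z)+\tfrac12\|z-w^j\|^2,$$

where $\theta_j\ge0$ and at most two of the $\theta_j$ are nonzero. Suppose $p_j<\ell$. Setting all coordinates after $p_j+1$ to zero preserves feasibility and increases neither term, because link $p_j+1$ is odd. If $\theta_j=0$, the same is true for all coordinates after $p_j$. Thus at most two chains gain a coordinate. After rounding their lengths up to admissible values, Lemma 6.1 applies with $r=4$.

Since $k\ell\ge8n$, at least half of the chain coordinates of $U^T\hat u$ vanish. Its chain part is therefore at distance at least $\varrho/\sqrt2$ from $(z^*,\dots,z^*)$. By (6.2), the error is at least

$$\big(1/\sqrt2-1/e\big)\varrho\ge\frac1{138k}.$$

*The parameters.* The choice $k=8n$, $\ell=1$ has $B=0$ and proves the last assertion. In general, take

$$k=\min\{8n,\lceil4096n^2/L\rceil\},\qquad\ell=\lceil8n/k\rceil.$$

Then $8n\le k\ell\le16n$. If $\ell\ge2$, then $k<8n$, so $k\ge4096n^2/L$ and $16k\ell^2\le4096n^2/k\le L$. Thus (6.1) holds, and $1/k$ is at least an absolute multiple of $\min\{1,1/n+L/n^2\}$. □

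### 6.3 Algorithms Treating $B$ Explicitly

For convex minimization, an $O(1/n^2)$ rate is also available from gradient evaluations and momentum. For general cocoercive operators, the resolvent is indispensable.

**Theorem 6.2.** *Let $1\le n\le LT/16$ and $d\ge20n$. For every deterministic algorithm making at most $n$ queries to $J_{tA}$ and $B$ only, there is a problem in $\mathbb R^d$ satisfying the Assumption, with $A=0$ and $B$ affine, such that $\|\hat u-u(T)\|\ge TV/30$.*

*Proof.* Put $\nu=L/2\ge8$, $a=1-1/\nu$ and $b=\sqrt{1-a^2}$. For $x=(x_0,\dots,x_{n+1})$, define

$$Sx=(ax_0,\ bx_0,\ x_1,\dots,x_{n-1},\ bx_n+ax_{n+1}),\qquad Bx=\nu(x-Sx)-(1,0,\dots,0).$$

Since $\|S\|\le1$, the operator $B$ satisfies (1.2). Also $\|B0\|=1$. Apply Lemma 6.1 with initial segments as admissible sets, $\mathcal I_0=\emptyset$ and $r=1$. The last coordinate of $U^T\hat u$ is then zero.

The solution has $x_0(t)=1-e^{-t}$, and repeated variation of constants gives

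$$x_n(t)=b\,\mathbb E\big[x_0\big((t-\Theta)_+\big)\big].$$

Here $\Theta$ is a sum of $n$ independent exponential variables of rate $\nu$. Its mean is at most $1/8$, so $\Theta\le1/4$ with probability at least $1/2$. Thus $x_n\ge0$ at all times, and $x_n(t)\ge b/10$ for $t\ge1/2$. Finally, $\dot x_{n+1}=-x_{n+1}+\nu bx_n$ and $\nu b^2=1+a\ge1$. Hence

$$x_{n+1}(1)\ge\frac{1-e^{-1/2}}{10}>\frac1{30}.\qquad\square$$

### 6.4 Conclusions

For maximal monotone operators in Hilbert spaces and initial values in their domain, order $1/2$ is a limitation of the implicit Euler method and not of the problem. Runge–Kutta methods satisfying (RK1) and (RK2) have the same worst-case order as they have on plane rotations. By Theorems 4.2 and 6.1, the dimension-free deterministic query complexity of (1.1)–(1.2) at a small error $\epsilon TV$ is

$$\frac1\epsilon+\sqrt{\frac{LT}\epsilon}$$

up to logarithmic factors. We have not determined whether those factors can be removed, and our lower bounds do not cover randomized algorithms or fixed dimension.
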